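\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\ep}{\varepsilon}

\title{$L^p$ solutions of backward stochastic evolution equations driven by a marked point process in a separable Banach space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study backward stochastic differential equations driven by a non-explosive marked point process with continuous compensator, in its natural filtration. The solution takes values in an arbitrary separable Banach space. The drift is the sum of a nonlinear $m$-dissipative operator $B$, with $0\in B0$, and of a continuous coercive generator whose growth in $z$ is at most of order $p>1$, locally uniformly in $y$. For data in $L^p$ with an exponential weight, we obtain a unique mild solution if the generator satisfies a monotonicity condition. If the semigroup of $B$ is compact, a solution exists without any monotonicity or Lipschitz condition. For Lipschitz generators we find the exact range of exponents of the weight for which existence and uniqueness hold for all such point processes.
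\end{abstract}

\section{Introduction}

This paper deals with the backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t+\int_t^T\!\!\int_K Z(s,x)\,\mu(ds,dx)\ \in\ \xi+\int_t^T\big(BY_s+f(s,Y_{s-},Z_s(\cdot))\big)\,dA_s,\qquad t\in[0,T].
\end{equation}
Here $\mu$ is the random measure of a non-explosive point process with marks in $K$. Its compensator is $dA_t\,\phi_t(dx)$, and $A$ is continuous but need not be bounded. The unknowns $Y$ and $Z$ take values in a separable Banach space $E$. The operator $B$ is $m$-dissipative in $E$, with $0\in B0$. It may be nonlinear, unbounded and multivalued, and \eqref{bsde} is understood in the mild sense.

Nonlinear BSDEs go back to Pardoux and Peng \cite{PP}. For Brownian noise, infinite dimensional equations were solved in Hilbert spaces by Hu and Peng \cite{HP} when $B$ is linear, and by Pardoux and R\u{a}\c{s}canu \cite{PR} when $-B$ is a subdifferential. L\"u and van Neerven \cite{LvN} treat linear $B$ in UMD spaces. These methods use martingale representation in $E$, and do not reach spaces such as $L^1$ or spaces of continuous functions. For generators that are only continuous, the classical existence theorems use either comparison in dimension one \cite{LSM} or a Markovian structure, see \cite{HLP} and the recent \cite{HSW}.

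For marked point processes, the Lipschitz equation with $E=\R$ and $B=0$ was solved in weighted $L^2$ spaces by Confortola and Fuhrman \cite{CF}, and in weighted $L^1$ spaces by Confortola, Fuhrman and Jacod \cite{CFJ}. Our starting point is the $L^p$ theorem of Confortola \cite[Theorem 3.5]{C}. For $p>1$ put $q=p/(p-1)$ and
\begin{equation}\label{bstar}
\beta^*(L,L')=1+p(L+L')+(p-1)L^{q}.
\end{equation}
Suppose that $f$ is Lipschitz, with constant $L'$ in $y$ and $L$ in $z\in L^p(\phi_t)$. After its free parameter is optimized, that theorem gives a unique solution in $L^p$ with weight $e^{\beta A}$ when $\beta>\beta^*(L+1,L')$.

Other work in finite dimension covers discontinuous compensators in $L^2$ \cite{Ban,PPS}, and $L^p$ solutions with Brownian and Poisson noise when the generator is monotone in $y$ and Lipschitz in the jump variable \cite{KP,Yao,EE}. For pure jump noise there are results on certain locally Lipschitz generators \cite{AK}, on scalar generators of exponential growth \cite{GLX} and on worst-case equations \cite{DH}. Those papers work under different hypotheses. In particular, we keep the continuity of $A$ and have no Brownian term.

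Our first purpose is to remove from the $L^p$ theorem all geometric restrictions on the state space, together with the Lipschitz condition. We assume that $f$ is continuous and coercive, and grows at most like $\|z\|^p$ for bounded $y$ (Hypothesis \ref{hyp}). Theorem \ref{main} then makes two assertions, for every $E$ and $B$ as above.
\begin{itemize}
\item If $f$ satisfies a monotonicity condition, there is exactly one solution in the weighted $L^p$ space.
\item If $B$ generates a compact semigroup, there is at least one such solution, with no further condition on $f$. This includes all finite dimensional $E$.
\end{itemize}

Our second purpose is to settle the size of the weight. Theorem \ref{explicit} lowers the bound of \cite{C} to $\beta>\beta^*(L,L')$, and needs only one-sided inequalities with constants $L,L'$. Proposition \ref{sharp} shows that this is optimal for all $p,L,L'$. For suitable point processes, existence in the weighted space fails when $\beta\le\beta^*$ and uniqueness fails when $\beta<\beta^*$.

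From \cite{CFJ} we take the idea of solving a deterministic equation between jumps. We also stop whenever $A$ has increased by one, and we use no martingale representation. The main difficulty is in the compact case. The resulting backward recursion has no last step, each step may have many solutions, and the truncated recursions need not have a convergent subsequence. Lemma \ref{chain} overcomes this: we pass to a minimal family of sets of partial solutions and apply the Mittag-Leffler argument for inverse limits \cite[Chapter II, \S3.5]{Bou}. The lemma uses stable sets and measurable subsequences, which are familiar from \cite{KS,CKV}. Backward recursions on sets of continuation values also appear in stochastic games \cite{MP}.

Section 2 collects preliminaries and Section 3 contains the main results. Section 4 discusses the truncated equations. Section 5 gives applications to partial differential equations.

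\section{The setting}

\subsection{The point process}

Fix $T\in(0,\infty)$, $p>1$, a complete probability space $(\Omega,\F,\P)$, a Lusin space $K$ and a separable real Banach space $(E,|\cdot|)$. Let $(S_i,X_i)_{i\ge1}$ be a marked point process with finitely many points in $(0,T]\times K$, occurring at distinct times. We put $S_0=0$, and $S_i=\infty$ if there are fewer than $i$ points. Let $\mu$ be its counting measure, $N_t=\mu((0,t]\times K)$, and $(\F_t)$ its completed natural filtration. The compensator of $\mu$ is $\nu(dt,dx)=dA_t\,\phi_t(dx)$, where $A_0=0$ and $\phi$ is a predictable probability kernel. As in \cite{C}, we always assume:

\medskip\noindent\textbf{Assumption A.} The paths of $A$ are continuous.\medskip

For a Borel map $\zeta$ from $K$ to $E$ or $\R$ we write $\|\zeta\|_t=(\int_K|\zeta|^p\,d\phi_t)^{1/p}$. Vectors are identified with constant maps. The measures $\P(d\omega)\mu(dt,dx)$ and $\P(d\omega)\nu(dt,dx)$ agree on predictable sets, and the second is denoted by $\P\otimes\nu$.

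We use the standard description of the filtration, see \cite{J}, \cite[Theorem 2.2.22]{LB} and \cite[Section 4.1]{CFJ}. Outside a null set, an optional process coincides on $[S_i,S_{i+1})$ with a Borel function of $t$ and $(S_j,X_j)_{j\le i}$. Predictable processes are characterized by the same property on $(S_i,S_{i+1}]$. This extends to $E$-valued functions with an extra parameter in $K$ or $E$. Moreover $A_t=A_{S_i}-\log G_i(t)$ on $[S_i,S_{i+1}]\cap[0,T]$, where $G_i$ is a continuous version of $t\mapsto\P(S_{i+1}>t\mid\F_{S_i})$.

Define $\tau_0=0$ and
\[
\tau_{n+1}=T\wedge\inf\{t>\tau_n:\ N_t>N_{\tau_n}\ \text{ or }\ A_t\ge A_{\tau_n}+1\},
\]
\[
\G_n=\F_{\tau_n},\qquad J_n=(\tau_n,\tau_{n+1}],\qquad Q_n=\{N_{\tau_{n+1}}=N_{\tau_n}\}.
\]
Each step that ends before $T$ increases $N+A$ by at least one. Therefore
\begin{equation}\label{steps}
\{\tau_m<T\}\subset\{N_T+A_T\ge m\},
\end{equation}
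and almost surely $\tau_m=T$ for large $m$.

\begin{lem}\label{structure}
Let $n\ge0$.
\begin{itemize}
\item[(a)] An event of $\G_n$ which almost surely contains $Q_n$ has probability one.
\item[(b)] There is a $\G_n$-measurable time $\rho_n\in[\tau_{n+1},T]$, equal to $\tau_{n+1}$ on $Q_n$. There is a $\G_n$-measurable continuous nondecreasing function $a:[\tau_n,\rho_n]\to[0,1]$, equal to $A-A_{\tau_n}$ on $[\tau_n,\tau_{n+1}]$.
\item[(c)] A predictable function $b(\omega,t,y)$, $y\in E$, coincides almost surely on $J_n\times E$ with a $\G_n\otimes\mathcal B([0,T]\times E)$-measurable function $\tilde b$.
\item[(d)] A $\G_{n+1}$-measurable variable $\eta'$ coincides on $Q_n$ with a $\G_n$-measurable one. There is also a predictable function $W$, vanishing outside $J_n\times K$, such that almost surely $W(S_i,X_i)=\eta'$ whenever $S_i\in J_n$.
\end{itemize}
\end{lem}

\begin{proof}
On $[\tau_n,\tau_{n+1}]$, the process $1_{\{N_t=N_{\tau_n}\}}e^{A_t-A_{\tau_n}}$ is the stochastic exponential of $A-N$ started at $\tau_n$, and it is bounded by $e$. Hence $\P(Q_n\mid\G_n)\ge e^{-1}$, which gives (a).

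For the rest we work on $\{N_{\tau_n}=i\}\in\G_n$. Put $a(t)=\log(G_i(\tau_n)/G_i(t))$ and $\rho_n=T\wedge\inf\{t\ge\tau_n:a(t)\ge1\}$. Then $\tau_{n+1}=\rho_n\wedge S_{i+1}$, and (b) follows. Part (c) holds because $J_n\subset(S_i,S_{i+1}]$.

For (d), consider the optional process $\eta'1_{\{t\ge\tau_{n+1}\}}$. On $Q_n$, evaluate its representation on $[S_i,S_{i+1})$ at $\rho_n$. Outside $Q_n$, evaluate its representation on $[S_{i+1},S_{i+2})$ at $S_{i+1}$. In the latter expression replace $(S_{i+1},X_{i+1})$ by $(t,x)$ and multiply by $1_{J_n}(t)$. This gives $W$.
\end{proof}

We say that $W$ in (d) \emph{represents} $\eta'$. It is unique $\P\otimes\nu$-almost everywhere.

\subsection{The operator}

Let $B\subset E\times E$ be $m$-dissipative: for every $\lambda>0$, $(I-\lambda B)^{-1}$ is a nonexpansive map defined on all of $E$. We assume $0\in B0$, and denote by $D$ the closure of the domain of $B$. For $r\in\{1,p\}$ put
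\[
[y,h]_r=\lim_{\ep\downarrow0}\frac{|y+\ep h|^r-|y|^r}{\ep}.
\]
Then $[y,h]_p=p|y|^{p-1}[y,h]_1$. This quantity is subadditive in $h$, and its modulus is at most $p|y|^{p-1}|h|$. In a Hilbert space it equals $p|y|^{p-2}\langle y,h\rangle$.

We recall the theorem of Crandall, Liggett and B\'enilan, see \cite[Section 4.1]{Barbu}. For $u_0\in D$ and $h\in L^1(0,\ell;E)$, the problem $\dot u\in Bu+h$, $u(0)=u_0$, has a unique mild solution $u=\Phi(u_0,h)\in C([0,\ell];D)$, defined as the uniform limit of implicit Euler schemes. Mild solutions can be restricted to subintervals and concatenated. Two of them, $u$ and $u'$, with forcing terms $h$ and $h'$, satisfy
\begin{equation}\label{ben}
|u(t)-u'(t)|^r\le|u(s)-u'(s)|^r+\int_s^t[u-u',h-h']_r\,dv,\qquad s\le t,
\end{equation}
for $r=1$. In particular $|u-u'|$ is continuous and of finite variation, so the chain rule gives \eqref{ben} for $r=p$ as well. The map $\Phi$ is Lipschitz on $D\times L^1$, and $\Phi(0,0)=0$.

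The semigroup $e^{tB}u_0=\Phi(u_0,0)(t)$ is called \emph{compact} if, for each $t>0$, it maps bounded subsets of $D$ to relatively compact sets. In that case the following hold for every integrable $\psi\ge0$.
\begin{itemize}
\item[(B1)] If $U\subset D$ is relatively compact, then $\{\Phi(u_0,h):u_0\in U,\ |h|\le\psi\}$ is relatively compact in $C([0,\ell];E)$.
\item[(B2)] If $U\subset D$ is bounded and $\ell>0$, then $\{\Phi(u_0,h)(\ell):u_0\in U,\ |h|\le\psi\}$ is relatively compact in $E$.
\end{itemize}
When $U$ is a point, (B1) is the theorem of Baras \cite{Baras}, \cite[Section 2.3]{V}. The general case follows because $\Phi$ is Lipschitz. Property (B2) follows from $|u(\ell)-e^{\delta B}u(\ell-\delta)|\le\int_{\ell-\delta}^\ell\psi$.

Since $A$ is continuous, $v\mapsto A_t-A_v$ is an isomorphism, up to null sets, from $([s,t],dA)$ onto $[0,A_t-A_s]$ with Lebesgue measure. For $h\in L^1([s,t],dA;E)$ we say that $y$ \emph{solves}
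\begin{equation}\label{ode}
-dy\in(By+h)\,dA\quad\text{on }[s,t]
\end{equation}
if $y_t\in D$ and $y_v=\Phi(y_t,\hat h)(A_t-A_v)$ for $v\in[s,t]$, where $\hat h(A_t-A_v)=h_v$ for $dA$-almost every $v$. For $B=0$ this means $y_v=y_t+\int_v^th\,dA$.

\subsection{Stable sets}

Let $L^0(\G_n)$ be the space of $E$-valued $\G_n$-measurable variables, with the metric $\E[|\eta-\eta'|\wedge1]$. It is complete. It is also separable, because $\F_T$ is countably generated up to null sets.

A set $H$ of random variables, or of tuples of them, is \emph{$\G_n$-stable} if $1_Gu+1_{G^c}u'\in H$ whenever $u,u'\in H$ and $G\in\G_n$. The closure of a stable set is stable. If $H$ is closed and stable, $u^j\in H$, and $\kappa$ is a $\G_n$-measurable positive integer, then $u^\kappa=\lim_mu^{\kappa\wedge m}\in H$.

Let $(u^j)$ be $\G_n$-measurable variables in a complete separable metric space. The event that $\{u^j(\omega):j\ge1\}$ is relatively compact is $\{\lim_m\sup_j\min_{i\le m}\operatorname{dist}(u^j,u^i)=0\}$, so it belongs to $\G_n$.
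\begin{itemize}
\item[(R)] If this event has probability one, there are $\G_n$-measurable integers $1\le\kappa_1<\kappa_2<\cdots$ such that $u^{\kappa_i}$ converges almost surely.
\end{itemize}
For real variables this is the measurable subsequence lemma of \cite{KS}. In general, embed the space homeomorphically in $[0,1]^{\mathbb N}$ and take a diagonal subsequence. By relative compactness its limit lies in the original space.

\section{The backward equation}

The generator is an $E$-valued function $f(\omega,t,y,\zeta)$ of $y\in E$ and of Borel maps $\zeta:K\to E$. We set $f=0$ when $\|\zeta\|_t=\infty$.

\begin{definition}
Let $\sigma\le\tau\le T$ be stopping times. A \emph{solution on $[\sigma,\tau]$} consists of an adapted c\`adl\`ag $D$-valued process $Y$ on $[\sigma,\tau]$ and a predictable $E$-valued function $Z$ such that, almost surely:
\begin{itemize}
\item $\int_\sigma^\tau(\|Z_t\|_t^p+|f(t,Y_{t-},Z_t)|)\,dA_t<\infty$;
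\item $\Delta Y_{S_i}=Z(S_i,X_i)$ whenever $\sigma<S_i\le\tau$;
\item $Y$ solves \eqref{ode}, with $h_v=f(v,Y_{v-},Z_v)$, on each $[s,t]\subset[\sigma,\tau]$ such that $N_s=N_t$.
\end{itemize}
A \emph{solution of \eqref{bsde}} is a solution on $[0,T]$ with $Y_T=\xi$.
\end{definition}

When $B=0$, this is \eqref{bsde} as an equality of Bochner integrals. In all cases $Y$ determines $Z$ up to a $\P\otimes\nu$-null set. Uniqueness is understood up to such sets for $Z$, and up to indistinguishability for $Y$.

\subsection{The $L^p$ theory}

For $\beta\in\R$, let $L^p_\beta$ be the space of pairs $(Y,Z)$, with $Y$ progressive and $Z$ predictable, such that
\[
\|(Y,Z)\|_\beta^p=\E\int_0^Te^{\beta A_t}\big(|Y_t|^p+\|Z_t\|_t^p\big)\,dA_t<\infty .
\]
We abbreviate
\[
\Lambda_t(y,\zeta)=(\beta-1)|y|^p+\|y+\zeta\|_t^p .
\]
Conditions on $f$ are required for all $(\omega,t)$ and all arguments of finite norm.

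\begin{hypothesis}\label{hyp}\mbox{}
\begin{enumerate}
\item $\xi:\Omega\to D$ is $\F_T$-measurable and $\E\,e^{\beta A_T}|\xi|^p<\infty$.
\item The generator has the following properties.
\begin{itemize}
\item[(i)] The process $f(t,y,Z_t)$ is predictable for every $y\in E$ and every predictable $Z$. The map $(y,\zeta)\mapsto f(t,y,\zeta)$ is continuous for the seminorm $|y|+\|\zeta\|_t$.
\item[(ii)] For every integer $r\ge1$ there are a constant $c_r\ge0$ and a predictable $\psi^r\ge0$, with $\int_0^T\psi^r\,dA<\infty$ almost surely, such that
\[
|f(t,y,\zeta)|\le\psi^r_t+c_r\|\zeta\|_t^p\qquad\text{if }|y|\le r.
\]
\item[(iii)] There are $\gamma>0$ and a predictable $k\ge0$, with $\E\int_0^Te^{\beta A}k\,dA<\infty$, such that
\begin{equation}\label{coer}
[y,f(t,y,\zeta)]_p\le k_t+\Lambda_t(y,\zeta)-\gamma\big(|y|^p+\|\zeta\|_t^p\big).
\end{equation}
\end{itemize}
\end{enumerate}
\end{hypothesis}

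We shall add one of two conditions:
\begin{itemize}
\item[\textbf{(M)}] $[y-y',f(t,y,\zeta)-f(t,y',\zeta')]_p\le\Lambda_t(y-y',\zeta-\zeta')$ for all $y,y',\zeta,\zeta'$;
\item[\textbf{(C)}] the semigroup $e^{tB}$ is compact.
\end{itemize}
Conditions \eqref{coer} and (M) are modelled on the coercivity and monotonicity conditions for forward equations in \cite{KR}. Theorem \ref{explicit} gives simple sufficient conditions for them. We set
\[
\Theta=e^{\beta A_T}|\xi|^p+\int_0^Te^{\beta A_t}k_t\,dA_t .
\]

\subsubsection{A priori estimates}

The next lemma adapts the It\^o formula of \cite[Lemma 3.2]{C} to mild solutions. We call a solution on $[\sigma,\tau]$ \emph{admissible} if
\[
I_{\sigma,\tau}:=\E\Big[\int_\sigma^\tau e^{\beta A_t}\big(|Y_t|^p+\|Z_t\|_t^p\big)\,dA_t\ \Big|\ \F_\sigma\Big]<\infty\quad\text{almost surely}.
\]

\begin{lem}\label{apriori}
Let $f$ satisfy Hypothesis \ref{hyp}-2(i), and let $(Y,Z)$ and $(Y',Z')$ be admissible solutions on $[\sigma,\tau]$. If \eqref{coer} holds, then
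\begin{equation}\label{E1}
e^{\beta A_\sigma}|Y_\sigma|^p+\gamma I_{\sigma,\tau}\le\E\Big[e^{\beta A_\tau}|Y_\tau|^p+\int_\sigma^\tau e^{\beta A}k\,dA\ \Big|\ \F_\sigma\Big].
\end{equation}
If (M) holds, then
\begin{equation}\label{E2}
e^{\beta A_\sigma}|Y_\sigma-Y'_\sigma|^p\le\E\big[e^{\beta A_\tau}|Y_\tau-Y'_\tau|^p\mid\F_\sigma\big].
\end{equation}
\end{lem}

\begin{proof}
Put $\bar Y=Y-Y'$, $\bar Z=Z-Z'$ and $\bar h_t=f(t,Y_{t-},Z_t)-f(t,Y'_{t-},Z'_t)$. Between jumps, \eqref{ben} gives $d|\bar Y|^p\ge-[\bar Y,\bar h]_p\,dA$. Multiply by $e^{\beta A}$, integrate by parts and add the finitely many jumps. This yields
\[
e^{\beta A_\sigma}|\bar Y_\sigma|^p+\int_\sigma^\tau e^{\beta A_t}\big(\Lambda_t(\bar Y_t,\bar Z_t)-[\bar Y_t,\bar h_t]_p\big)\,dA_t+M\le e^{\beta A_\tau}|\bar Y_\tau|^p,
\]
where
\[
M=\int_\sigma^\tau\!\!\int_Ke^{\beta A_t}\big(|\bar Y_{t-}+\bar Z(t,x)|^p-|\bar Y_{t-}|^p\big)\,(\mu-\nu)(dt,dx).
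\]
Consider the $\F_\sigma$-measurable event on which $I_{\sigma,\tau}\le j$ for both solutions. There the integrand of $M$ is $\P\otimes\nu$-integrable, so $M$ has conditional mean zero. These events exhaust $\Omega$ as $j\to\infty$, and (M) gives \eqref{E2}.

Since $0\in B0$, the same computation applies when the second solution and its forcing term are replaced by zero. Then \eqref{coer} gives \eqref{E1}.
\end{proof}

\subsubsection{The equation on one interval}

We begin with a deterministic lemma. It is of a classical type, compare \cite{Mar} for the dissipative case and \cite{V} for the compact case. We include a proof under the hypotheses that we need.

\begin{lem}\label{det}
Let $b:[0,1]\times E\to E$ be measurable in $s$ and continuous in $y$. Suppose that $\psi_r(s)=\sup_{|y|\le r}|b(s,y)|$ is integrable for every $r$, and that $[y,b(s,y)]_p\le m(s)+c|y|^p$, with $m\ge0$ integrable and $c\ge0$. Assume either (C), or
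\[
[y-y',b(s,y)-b(s,y')]_p\le c|y-y'|^p\quad\text{for all }s,y,y'.
\]
Then for each $u_0\in D$ there is $u\in C([0,1];E)$ with $u=\Phi(u_0,b(\cdot,u))$.
\end{lem}

\begin{proof}
Choose $r$ with $r^p>e^c(|u_0|^p+\|m\|_{L^1}+1)$. Let $b_r(s,y)=b(s,\pi_ry)$, where $\pi_r$ is the radial retraction on the ball of radius $r$. Fix $\ep>0$. By the Scorza-Dragoni theorem \cite{Ku}, there is a closed set $F\subset[0,1]$ such that $b_r$ is jointly continuous on $F\times E$ and $\int_{F^c}\psi_r\le\ep$.

Consider the pairs $(t,h)$, with $t\le1$ and $h\in L^1(0,t;E)$, such that $|h|\le\psi_r$ and $u=\Phi(u_0,h)$ satisfies
\[
|h(s)-b_r(s,u(s))|\le\ep\quad\text{for almost every }s\in F\cap[0,t].
\]
Order them by extension. Totally ordered families have upper bounds, since $|h|\le\psi_r$. So there is a maximal pair $(t,h)$. If $t<1$, extend $h$ by $h(s)=b_r(s,u(t))$. The set $F$ is closed, $b_r$ is continuous on $F\times E$, and the extended $u$ is continuous. The displayed inequality therefore persists slightly beyond $t$, a contradiction. Hence $t=1$ and $\|h-b_r(\cdot,u)\|_{L^1}\le3\ep$.

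As long as $|u|\le r$, \eqref{ben} gives
\[
|u(t)|^p\le|u_0|^p+\|m\|_{L^1}+3\ep pr^{p-1}+c\int_0^t|u|^p\,ds .
\]
For small $\ep$, Gronwall's lemma shows that $|u|$ never reaches $r$. We thus obtain $u^j=\Phi(u_0,h^j)$ with $|u^j|\le r$, $|h^j|\le\psi_r$ and $\ep_j:=\|h^j-b(\cdot,u^j)\|_{L^1}\to0$.

Under (C), a subsequence converges uniformly by (B1). Under the other assumption, \eqref{ben} and Gronwall's lemma give $\sup|u^i-u^j|^p\le e^cp(2r)^{p-1}(\ep_i+\ep_j)$, so the sequence converges. Call the limit $u$. By dominated convergence $h^j\to b(\cdot,u)$ in $L^1$ along the convergent sequence. We conclude by the continuity of $\Phi$.
\end{proof}

Now assume Hypothesis \ref{hyp}. Define $R_n\ge0$ by
\begin{equation}\label{Rn}
e^{\beta A_{\tau_n}}R_n^p=\E\Big[e^{\beta A_T}|\xi|^p+\int_{\tau_n}^Te^{\beta A}k\,dA\ \Big|\ \G_n\Big],
\end{equation}
and put
\[
\X_n=\{\eta\in L^0(\G_n):\ \eta\in D,\ \ |\eta|\le R_n,\ \ \eta=\xi\text{ on }\{\tau_n=T\}\}.
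\]
This set is closed and $\G_n$-stable, and it contains $\xi1_{\{\tau_n=T\}}$.

Fix $n$ and let $\hat R\ge0$ represent $R_{n+1}$. Then
\begin{equation}\label{Rhat}
\E\int_{J_n}e^{\beta A_t}\|\hat R_t\|_t^p\,dA_t\le\E\,e^{\beta A_{\tau_{n+1}}}R_{n+1}^p\le\E\,\Theta<\infty .
\end{equation}
After modifications on predictable null sets, we may suppose that $\|\hat R_t\|_t<\infty$ everywhere, and that the functions $W$ representing elements of $\X_{n+1}$ satisfy $|W|\le\hat R$. For all such $W$,
\begin{align}
|f(t,y,W_t-y)|&\le\Psi^r_t:=\psi_t^r+c_r(r+\|\hat R_t\|_t)^p\qquad\text{if }|y|\le r,\label{dom}\\
[y,f(t,y,W_t-y)]_p&\le k_t+\|\hat R_t\|_t^p+|\beta-1|\,|y|^p.\label{onesided}
\end{align}
Almost surely, $k$, $\|\hat R\|^p$ and all the $\Psi^r$ are $dA$-integrable on $J_n$.

Let $W$ represent $\eta'\in\X_{n+1}$. A \emph{link} from $\eta$ to $\eta'$ is a $\G_n$-measurable random element $y$ of $C([0,T];E)$, constant on $[0,\tau_n]$ and on $[\rho_n,T]$, such that almost surely
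\[
y_{\tau_n}=\eta,\qquad y_{\tau_{n+1}}=\eta'\ \text{ on }Q_n,\qquad -dy\in\big(By+f(t,y_t,W_t-y_t)\big)\,dA\ \text{ on }[\tau_n,\tau_{n+1}].
\]
This does not depend on the choice of $W$. A link defines a solution on $[\tau_n,\tau_{n+1}]$ by
\begin{equation}\label{piece}
Y=y\ \text{ on }[\tau_n,\tau_{n+1}),\qquad Y_{\tau_{n+1}}=\eta',\qquad Z=W-y\ \text{ on }J_n .
\end{equation}
This solution is admissible, because $\sup|y|$ is $\G_n$-measurable, $A$ increases by at most one on $J_n$, and \eqref{Rhat} holds. Let $\Gamma_n$ be the set of pairs $(\eta,\eta')\in\X_n\times\X_{n+1}$ that are joined by a link.

\begin{lem}\label{links}
Assume Hypothesis \ref{hyp}, and either (M) or (C).
\begin{itemize}
\item[(a)] For every $\eta'\in\X_{n+1}$ there is $\eta$ with $(\eta,\eta')\in\Gamma_n$.
\item[(b)] $\Gamma_n$ is closed and $\G_n$-stable.
\item[(c)] Under (C), for every sequence $(\eta^j,\eta'^j)$ in $\Gamma_n$, the set $\{\eta^j(\omega):j\ge1\}$ is almost surely relatively compact.
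\end{itemize}
\end{lem}

\begin{proof}
(a) The function $b(t,y)=f(t,y,W_t-y)$ is predictable for each $y$ and continuous in $y$, so it is jointly measurable. Take $a$ and $\tilde b$ from Lemma \ref{structure}, and a $D$-valued $\G_n$-measurable $u_0$ equal to $\eta'$ on $Q_n$. Put $\ell=a(\rho_n)$ and $t(s)=\inf\{t\ge\tau_n:a(t)\ge\ell-s\}$. For $u\in C([0,1];E)$ let
\[
h_{\omega,u}(s)=1_{\{s<\ell\}}\,\tilde b(t(s),u(s)),\qquad
\Sigma=\{(\omega,u):\ h_{\omega,u}\in L^1,\ u=\Phi(u_0(\omega),h_{\omega,u})\}.
\]
By Fubini's theorem and the separability of $L^1(0,1;E)$, the set where $h_{\omega,u}\in L^1$ is measurable, and $(\omega,u)\mapsto h_{\omega,u}$ is measurable on it. As $\Phi$ is continuous, $\Sigma\in\G_n\otimes\mathcal B(C([0,1];E))$.

The $\sigma$-field $\G_n$ is complete. By the projection and selection theorems \cite[Theorems III.22 and III.23]{CV}, the projection of $\Sigma$ on $\Omega$ belongs to $\G_n$, and $\Sigma$ has a $\G_n$-measurable selection $u$ over it. On $Q_n$ we have $\tilde b=b$ on the whole of $(\tau_n,\rho_n]$. So Lemma \ref{det} applies for almost every $\omega\in Q_n$, by \eqref{dom}, \eqref{onesided}, and either (C) or (M) with $y+\zeta=y'+\zeta'=W_t$. By Lemma \ref{structure}(a), the projection has probability one.

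Set $y_t=u(\ell-a(t))$ on $[\tau_n,\rho_n]$ and extend $y$ by constants. Restricting its equation to $[\tau_n,\tau_{n+1}]$ shows that $y$ is a link from $\eta=y_{\tau_n}$ to $\eta'$. Clearly $\eta\in D$, and $\eta=\eta'=\xi$ on $\{\tau_n=T\}$. Finally, \eqref{E1} for the solution \eqref{piece}, together with $|\eta'|\le R_{n+1}$ and \eqref{Rn}, gives $|\eta|\le R_n$.

For (b) and (c), let $y^j$ be links from $\eta^j$ to $\eta'^j$, and let $W^j$ represent $\eta'^j$. By \eqref{ben}, \eqref{onesided} and Gronwall's lemma,
\[
\sup_{j,t}|y^j_t|^p\le e^{|\beta-1|}\Big(R_{n+1}^p+\int_{J_n}(k_t+\|\hat R_t\|_t^p)\,dA_t\Big)\quad\text{on }Q_n .
\]
Hence, for almost every $\omega\in Q_n$, all the forcing terms are dominated by one function $\Psi^{r(\omega)}$.

(b) For stability, paste the links and the representing functions along an event of $\G_n$. For closedness, we may suppose that $(\eta^j,\eta'^j)\to(\eta,\eta')$ almost surely. Let $W$ represent $\eta'$. The predictable set where $W^j\not\to W$ is not charged by $\mu$, so it is $\P\otimes\nu$-null. Since $|W^j|\le\hat R$, almost surely $\|W^j_t-W_t\|_t\to0$, both $dA$-almost everywhere and in $L^p(dA)$.

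We claim that $\{y^j\}$ is relatively compact in $C([0,T];E)$, almost surely on $Q_n$. Under (C) this is (B1), because the terminal values $\eta'^j$ converge. Under (M), Gronwall's lemma gives, on $Q_n$,
\[
\sup_t|y^i_t-y_t^j|^p\le e^{|\beta-1|}\Big(|\eta'^i-\eta'^j|^p+\int_{J_n}\|W^i_t-W^j_t\|_t^p\,dA_t\Big),
\]
so the sequence is Cauchy.

By Lemma \ref{structure}(a), relative compactness holds almost surely on $\Omega$. By (R), a $\G_n$-measurable subsequence $y^{\kappa_i}$ converges uniformly to some $y$. For almost every $\omega$ its forcing terms converge in $L^1(J_n,dA;E)$ to $f(t,y_t,W_t-y_t)$, by the continuity of $f$ and \eqref{dom}. As $\Phi$ is continuous, $y$ is a link from $\eta$ to $\eta'$.

(c) On $Q_n\cap\{\tau_{n+1}=T\}$ all the terminal values equal $\xi$, and (B1) applies. On $Q_n\cap\{\tau_{n+1}<T\}$ we have $A_{\tau_{n+1}}-A_{\tau_n}=1$ and $|\eta'^j|\le R_{n+1}$, and (B2) applies. Lemma \ref{structure}(a) extends the conclusion from $Q_n$ to $\Omega$.
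\end{proof}

\subsubsection{Existence and uniqueness}

We need a sequence $(\eta_n)_{n\ge0}$ with $(\eta_n,\eta_{n+1})\in\Gamma_n$ for every $n$. Lemma \ref{links}(a) gives finite sequences of any length. Property (c) does not give compactness in $L^0$. It gives convergence of the $n$-th terms along a $\G_n$-measurable subsequence, but such a subsequence cannot be used in $\Gamma_{n-1}$, which is only $\G_{n-1}$-stable. The following lemma avoids this obstruction.

\begin{lem}\label{chain}
Let $\X_n\subset L^0(\G_n)$ be nonempty closed sets. Let $\Gamma_n\subset\X_n\times\X_{n+1}$ be any sets that satisfy the conclusions (a), (b) and (c) of Lemma \ref{links}. Then there is a sequence $(\eta_n)_{n\ge0}$ with $(\eta_n,\eta_{n+1})\in\Gamma_n$ for all $n$.
\end{lem}

\begin{proof}
\emph{Step 1: an intersection property.} Let $C_n\subset\X_n$ be the closure of the set of first components of $\Gamma_n$. It is nonempty and $\G_n$-stable. Every sequence in $C_n$ is almost surely relatively compact. Indeed, approximate its $j$-th term within $2^{-j}$ by a first component. The differences tend to zero almost surely, and (c) applies.

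We claim that
\begin{equation}\label{inter}
\begin{gathered}
\text{a family of nonempty closed $\G_n$-stable subsets of $C_n$,}\\
\text{totally ordered by inclusion, has nonempty intersection.}
\end{gathered}
\end{equation}
By separability, the intersection equals that of a decreasing sequence $(F_j)$ of members of the family. Pick $v^j\in F_j$ and apply (R). Since $\kappa_i\ge i$, we have $v^{\kappa_i}\in F_i$. So the limit belongs to every $F_i$.

\emph{Step 2: a minimal system.} For $0\le j\le n$ let
\[
P_{j,n}=\{(v_j,\dots,v_n)\in C_j\times\dots\times C_n:\ (v_i,v_{i+1})\in\Gamma_i\text{ for }j\le i<n\},
\]
and let $\pi$ denote deletion of the last coordinate. A \emph{system} is a family $(H_{j,n})_{0\le j\le n}$ of nonempty closed $\G_j$-stable sets $H_{j,n}\subset P_{j,n}$ such that:
\begin{itemize}
\item[(S1)] if $j<n$ and $u\in H_{j+1,n}$, there is $v$ with $(v,u)\in H_{j,n}$;
\item[(S2)] $\pi H_{j,n+1}\subset H_{j,n}$.
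\end{itemize}
By (a) and (b), and because the $\G_n$ increase, $(P_{j,n})$ is a system.

Order the systems by componentwise inclusion, and let $(H_{j,n})$ be the intersection of a totally ordered family $(H^\alpha_{j,n})$. Closedness, stability and (S2) pass to the intersection. By \eqref{inter}, $H_{n,n}\ne\emptyset$. If $u\in H_{j+1,n}$, the sections $\{v:(v,u)\in H^\alpha_{j,n}\}$ are nonempty closed $\G_j$-stable subsets of $C_j$. So \eqref{inter} gives (S1), and consequently every $H_{j,n}$ is nonempty. By Zorn's lemma there is a minimal system, which we denote by $(H_{j,n})$.

\emph{Step 3: density.} Let $H'_{j,n}$ be the closure of $\pi H_{j,n+1}$. It is a nonempty closed $\G_j$-stable subset of $H_{j,n}$. The family $(H'_{j,n})$ satisfies (S2), since
\[
\pi H'_{j,n+1}\subset\pi H_{j,n+1}\subset H'_{j,n}.
\]
To check (S1), let $j<n$ and $u\in H'_{j+1,n}$. Choose $u^m\in H_{j+1,n+1}$ with $\pi u^m\to u$ almost surely. Then choose $v^m$ with $(v^m,u^m)\in H_{j,n+1}$, so that $(v^m,\pi u^m)\in H'_{j,n}$. By (R), there are $\G_j$-measurable indices such that $v^{\kappa_i}$ converges almost surely to some $v$. The tuples $(v^{\kappa_i},\pi u^{\kappa_i})$ belong to $H'_{j,n}$ by stability, and they converge almost surely to $(v,u)$. Hence $(v,u)\in H'_{j,n}$.

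Thus $(H'_{j,n})$ is a system, and by minimality it equals $(H_{j,n})$. In particular $\pi H_{0,n+1}$ is dense in $H_{0,n}$ for every $n$.

\emph{Step 4: the Mittag-Leffler argument.} Take $u^0\in H_{0,0}$. Choose successively $u^{n+1}\in H_{0,n+1}$ so that each coordinate of $\pi u^{n+1}$ is within distance $2^{-n}$ of the corresponding coordinate of $u^n$. For each $i$, the coordinates $(u^n_i)_{n\ge i}$ form a Cauchy sequence in $L^0(\G_i)$. Let $\eta_i$ be its limit. Since $\Gamma_i$ is closed, $(\eta_i,\eta_{i+1})\in\Gamma_i$.
\end{proof}

\begin{theorem}\label{main}
Let $E$ be a separable Banach space, and let $B$ be $m$-dissipative with $0\in B0$. Suppose that Assumption A and Hypothesis \ref{hyp} hold.
\begin{itemize}
\item[(a)] Under (M), equation \eqref{bsde} has exactly one solution in $L^p_\beta$.
\item[(b)] Under (C), equation \eqref{bsde} has at least one solution in $L^p_\beta$.
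\end{itemize}
Every solution in $L^p_\beta$ satisfies $e^{\beta A_t}|Y_t|^p\le\E[\Theta\mid\F_t]$ and $\gamma\|(Y,Z)\|_\beta^p\le\E\,\Theta$.
\end{theorem}

\begin{proof}
The estimates follow from \eqref{E1}, and uniqueness under (M) follows from \eqref{E2}.

For existence, we first find $(\eta_n)$ with $(\eta_n,\eta_{n+1})\in\Gamma_n$ for all $n$. Under (C) it is given by Lemmas \ref{links} and \ref{chain}. Under (M), put $\eta^m_m=\xi1_{\{\tau_m=T\}}$, and use Lemma \ref{links}(a) to choose $\eta^m_{m-1},\dots,\eta^m_0$ with $(\eta^m_n,\eta^m_{n+1})\in\Gamma_n$. For $n\le m\le m'$, iterating \eqref{E2} gives
\[
\E\,e^{\beta A_{\tau_n}}|\eta^m_n-\eta_n^{m'}|^p
\le\E\,e^{\beta A_{\tau_m}}|\eta^m_m-\eta_m^{m'}|^p
\le\E\big[e^{\beta A_{\tau_m}}R_m^p1_{\{\tau_m<T\}}\big]
\le\E\big[\Theta1_{\{\tau_m<T\}}\big].
\]
The last term tends to zero by \eqref{steps}. So $\eta^m_n$ converges in probability to some $\eta_n$, and $(\eta_n,\eta_{n+1})\in\Gamma_n$ by Lemma \ref{links}(b).

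In both cases, choose a link from $\eta_n$ to $\eta_{n+1}$ for each $n$, and define $(Y,Z)$ by \eqref{piece}. Almost every path consists of finitely many pieces, and $Y_T=\xi$ by the definition of $\X_n$. Mild solutions can be concatenated at those $\tau_n$ which are not jump times of $N$. Hence $(Y,Z)$ solves \eqref{bsde}.

Finally, take expectations in \eqref{E1} on $[\tau_n,\tau_{n+1}]$ and sum over $n<m$. The boundary terms are finite and telescope, so
\begin{equation}\label{sum}
\gamma\,\E\int_0^{\tau_m}e^{\beta A_t}\big(|Y_t|^p+\|Z_t\|_t^p\big)\,dA_t
\le\E\Big[e^{\beta A_{\tau_m}}R_m^p+\int_0^{\tau_m}e^{\beta A}k\,dA\Big]=\E\,\Theta .
\end{equation}
Letting $m\to\infty$ shows that $(Y,Z)\in L^p_\beta$.
\end{proof}

\subsection{The optimal weight}

Let $L,L'\ge0$, and write $\beta^*=\beta^*(L,L')$ for the number in \eqref{bstar}.

\begin{theorem}\label{explicit}
Let $E$, $B$ and $A$ be as in Theorem \ref{main}. Let $\beta>\beta^*$, and assume parts 1, 2(i) and 2(ii) of Hypothesis \ref{hyp}.
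\begin{itemize}
\item[(a)] Suppose that $\E\int_0^Te^{\beta A_t}|f(t,0,0)|^p\,dA_t<\infty$ and
\begin{equation}\label{osl}
[y-y',f(t,y,\zeta)-f(t,y',\zeta')]_p\le p|y-y'|^{p-1}\big(L'|y-y'|+L\|\zeta-\zeta'\|_t\big).
\end{equation}
Then \eqref{bsde} has exactly one solution in $L^p_\beta$.
\item[(b)] Suppose that (C) holds and that
\begin{equation}\label{osg}
[y,f(t,y,\zeta)]_p\le p|y|^{p-1}\big(g_t+L'|y|+L\|\zeta\|_t\big)
\end{equation}
for a predictable $g\ge0$ with $\E\int_0^Te^{\beta A}g^p\,dA<\infty$. Then \eqref{bsde} has a solution in $L^p_\beta$.
\end{itemize}
Moreover, \eqref{osl} implies (M), and hence uniqueness, also for $\beta=\beta^*$.
\end{theorem}

\begin{proof}
Let $0<\theta\le1$. From $\|\zeta\|_t\le|y|+\|y+\zeta\|_t$ and Young's inequality,
\begin{equation}\label{young}
p|y|^{p-1}\big(L'|y|+L\|\zeta\|_t\big)\le\big(p(L+L')+(p-1)L^q\theta^{1-q}\big)|y|^p+\theta\|y+\zeta\|_t^p .
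\end{equation}
With $\theta=1$, this shows that \eqref{osl} implies (M) for all $\beta\ge\beta^*$. By subadditivity, \eqref{osl} also implies \eqref{osg} with $g_t=|f(t,0,0)|$.

It remains to deduce \eqref{coer} from \eqref{osg} when $\beta>\beta^*$. Choose $\theta<1$ and $\delta>0$ so that the coefficient of $|y|^p$ in \eqref{young} is at most $\beta-1-2\delta$. We have $p|y|^{p-1}g_t\le\delta|y|^p+k_t$, with $k_t=((p-1)/\delta)^{p-1}g_t^p$. Hence
\[
[y,f(t,y,\zeta)]_p\le k_t+\Lambda_t(y,\zeta)-\delta|y|^p-(1-\theta)\|y+\zeta\|_t^p .
\]
Since $\|\zeta\|_t^p\le2^{p-1}(|y|^p+\|y+\zeta\|_t^p)$, inequality \eqref{coer} holds for small $\gamma$. Now apply Theorem \ref{main}.
\end{proof}

\begin{remark}
Take $E=\R$ and $B=0$. The generator of \cite{C} depends also on the mark $x$, but it enters the equation only through its $\phi_t$-average. That average is Lipschitz with constants $L',L$, so it satisfies \eqref{osl} and parts 2(i), 2(ii) of Hypothesis \ref{hyp}. With $s=(1+\epsilon)^{1/(p-1)}$, the lower bound on $\beta$ in \cite[Theorem 3.5]{C} reads
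\[
1+pL'+(s-1)^{1-p}+(p-1)(L+1)^qs .
\]
Its minimum, attained at $s=1+(L+1)^{1-q}$, is $\beta^*(L+1,L')$. So Theorem \ref{explicit}(a) improves that result even in the scalar Lipschitz case. The same optimization in the a priori estimate \cite[Lemma 3.3]{C} gives $\beta^*(L,L')$, so scalar uniqueness for $\beta>\beta^*$ is implicit there.

Theorem \ref{main} also recovers the bound of \cite[Theorem 3.4]{CF}. Let $p=2$, let $E$ be a Hilbert space, and let $f=f_0+\int_K\zeta\,d\phi_t$. Then \eqref{coer} reads $2\langle y,f_0\rangle\le k_t+(\beta-\gamma)|y|^2+(1-\gamma)\|\zeta\|_t^2$. If $f_0$ has Lipschitz constants $L',L$, this inequality and (M) hold for $\beta>L^2+2L'$, with $k$ a multiple of $|f_0(t,0,0)|^2$.
\end{remark}

\begin{proposition}\label{sharp}
Let $E\ne\{0\}$, $B=0$ and $f(t,y,\zeta)=L'y-L\int_K\zeta\,d\phi_t$.
\begin{itemize}
\item[(a)] For each $\beta\le\beta^*$ there are a point process satisfying Assumption A and a terminal value with $\E\,e^{\beta A_T}|\xi|^p<\infty$, for which \eqref{bsde} has no solution in $L^p_\beta$.
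\item[(b)] For each $\beta<\beta^*$ there is a point process satisfying Assumption A for which \eqref{bsde}, with $\xi=0$, has a nonzero solution in $L^p_\beta$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix a unit vector $v\in E$. Put $\vartheta=L^{1/(p-1)}$, so that $\vartheta^p=L\vartheta=L^q$. We use the convention $0^0=1$.

(a) Let $K$ be a point. Let the intensity be $1$ up to $S_1$ and $(T-S_1)^{-2}$ afterwards. On $\{S_1<T\}$ put $m=A_T-A_{S_1}=(T-S_1)^{-1}$. Then $\E[m1_{\{S_1<T\}}]=\infty$. With $c=L+L'+L^q$, define
\[
U_t=e^{(\beta^*-\beta)m/p}\,(-\vartheta)^{N_t-1}e^{-c(A_t-A_{S_1})}\,v,\qquad V_t=-(1+\vartheta)U_{t-},
\]
for $t\ge S_1$ and $t>S_1$ respectively, and let both vanish at earlier times. Since $f(t,U_{t-},V_t)=cU_{t-}$, the pair $(U,V)$ is a solution on $[S_1\wedge T,T]$.

Given $\F_{S_1}$, the variable $N_t-1$ is Poisson with mean $s=A_t-A_{S_1}$. As $pc+1-L^q=\beta^*$, we get
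\begin{equation}\label{poisson}
\E\big[e^{\beta A_t}|U_t|^p\mid\F_{S_1}\big]=e^{\beta S_1}e^{(\beta^*-\beta)(m-s)}\ge e^{\beta S_1}\qquad\text{on }\{S_1\le t\},
\end{equation}
with equality at $t=T$. Thus $(U,V)$ is admissible, and $\xi=U_T$ has the required integrability.

Suppose that $(Y,Z)\in L^p_\beta$ solves \eqref{bsde}. Since $A_T$ is $\F_{S_1}$-measurable, admissibility after $S_1$ does not depend on the exponent. So we may apply \eqref{E2} with exponent $\beta^*$ on $[(S_1\vee t)\wedge T,T]$, and we find $Y=U$ on $[S_1,T]$. Then \eqref{poisson} gives $\|(Y,Z)\|_\beta^p\ge\E[e^{\beta S_1}m1_{\{S_1<T\}}]=\infty$, a contradiction.

(b) The construction extends the one-jump example of \cite[Proposition 11]{CFJ}. Let $K=\{0,1\}$, $\phi(\{0\})=\ep\in(0,1)$ and $a(t)=-\log(1-t/T)$. Take a Poisson random measure on $[0,T)\times K$ with intensity $da\otimes\phi$, and stop it at the time $\sigma$ of its first point with mark $0$. Then $\sigma<T$ almost surely, the stopped process is non-explosive, and $A_t=a(t\wedge\sigma)$.

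With $c=L+L'+(1-\ep)L^q$, put
\[
Y_t=(-\vartheta)^{N_t}e^{-ca(t)}1_{\{t<\sigma\}}\,v,\qquad Z(t,0)=-Y_{t-},\qquad Z(t,1)=-(1+\vartheta)Y_{t-}.
\]
Again $f(t,Y_{t-},Z_t)=cY_{t-}$, so this is a solution with $Y_0=v$ and $Y_T=0$. We have $\E[\vartheta^{pN_t}1_{\{t<\sigma\}}]=\exp(((1-\ep)L^q-1)a(t))$. Therefore
\[
\E\int_0^Te^{\beta A_t}|Y_t|^p\,dA_t=\int_0^\infty\exp\big((\beta-\beta^*+(p-1)\ep L^q)s\big)\,ds .
\]
This is finite for small $\ep$, and $|Z(t,x)|\le(1+\vartheta)|Y_{t-}|$.
\end{proof}

\begin{remark}
Two other assumptions of Theorem \ref{main}(b) cannot be relaxed.

First, the exponent $p$ in Hypothesis \ref{hyp}-2(ii) cannot be replaced by any $r>p$. Take $E=\R$, $B=0$, and a process with at most one jump and $A_t=t\wedge S_1$. The generator $f(y,z)=-y|y+z|^r$ satisfies \eqref{osg} with $g=L=L'=0$. Let $\xi=(T-S_1)^{-1/r}$ on $\{S_1<T\}$ and $\xi=1$ otherwise, so that $\xi\in L^p$. Any solution has $Y_{t-}+Z_t=(T-t)^{-1/r}$, $\P\otimes\nu$-almost everywhere. On $\{S_1>T\}$ we then have $|f|=|Y_t|/(T-t)$ and $Y_t\to1$ as $t\to T$. So $f$ is not integrable, and there is no solution.

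Second, (C) cannot be omitted. For $B=0$ it says that $\dim E<\infty$. Every infinite dimensional separable Banach space carries a continuous vector field $F$ such that $\dot u=F(u)$ has no solution on any interval \cite{HJ}. Compose $F$ with the radial retraction on the ball of radius $|F(0)|+1$. This gives a bounded continuous generator $f(y)$ equal to $F$ near $0$. For a Poisson process and $\xi=0$, equation \eqref{bsde} then has no solution, as one sees on $\{N_T=0\}$ for $t$ near $T$.
\end{remark}

\section{An approximation scheme}

Assume Hypothesis \ref{hyp}, and either (M) or (C). Starting from $Y^m_{\tau_m}=\xi1_{\{\tau_m=T\}}$ and choosing $m$ successive links, we obtain a solution $(Y^m,Z^m)$ on $[0,\tau_m]$. This is an analogue of the truncation in \cite[Section 4]{C}. Under (M) it converges, with an explicit error.

\begin{proposition}
Assume Hypothesis \ref{hyp} and (M), and let $(Y,Z)$ be the solution of \eqref{bsde} in $L^p_\beta$. For every stopping time $\sigma\le\tau_m$,
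\[
\E\,e^{\beta A_\sigma}|Y_\sigma-Y^m_\sigma|^p\le\E\big[\Theta\,1_{\{N_T+A_T\ge m\}}\big].
\]
\end{proposition}

\begin{proof}
The bound \eqref{sum} holds also for $(Y^m,Z^m)$, which is therefore admissible on $[\sigma,\tau_m]$. By \eqref{E2}, the left side is at most $\E[e^{\beta A_{\tau_m}}|Y_{\tau_m}|^p1_{\{\tau_m<T\}}]$. Now use \eqref{E1} on $[\tau_m,T]$ and \eqref{steps}.
\end{proof}

\begin{remark}
Without (M), the scheme may have no convergent subsequence, even for $E=\R$, $B=0$ and bounded $f$. Let $T=1$ and $\xi=0$. Let $N$ be a unit rate Poisson process with independent marks, each an infinite sequence of fair coin tosses. Then $\tau_n=S_n\wedge1$. Write $X_1=(\epsilon_1,\epsilon_2,\dots)\in\{0,1\}^{\mathbb N}$, and put $\chi_0(v)=v^2\wedge1$ and $\chi_1=1-\chi_0$. Define
\[
f(t,y,\zeta)=\chi_{\epsilon_n}\Big(\frac{y+\int_K\zeta\,d\phi}{1-t}\Big)\qquad\text{if }N_{t-}=n\ge1\text{ and }t<1,
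\]
and $f=0$ otherwise.

The generator depends only on $y+\zeta$, so each link is explicit. For $1\le n<m$ and $S_n\le t<S_{n+1}$ we find $Y^m_t=c^m_n(1-t)$, where $c^m_m=0$ and $c^m_n=\chi_{\epsilon_n}(c^m_{n+1})$. Thus $c^m_1$ is the parity of $\epsilon_1+\dots+\epsilon_{m-1}$. Given $S_1<1$, these parities are independent fair bits for $m\ge2$. So no subsequence of $Y^m_{\tau_1}$ converges in probability, although Theorem \ref{explicit}(b) applies.
\end{remark}

\section{Applications}

In the examples below the point process is any process satisfying Assumption A, and $\xi$ is an $E$-valued $\F_T$-measurable variable with $\E\,e^{\beta A_T}|\xi|^p<\infty$. In each of them $D=E$ and $0\in B0$. When $A_T$ is bounded, as in the Poisson case, the weight is irrelevant and $\xi\in L^p$ suffices.

\medskip\noindent\textbf{Conservation laws.} Let $E=L^1(\R^d)$, and let $\varphi\in C^1(\R;\R^d)$ with $\varphi(0)=0$. The closure of the entropy realization of $y\mapsto-\operatorname{div}\varphi(y)$ is $m$-dissipative \cite{Cr}. With $f=\int_K\zeta\,d\phi_t$, equation \eqref{bsde} becomes
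\[
dY_t=\operatorname{div}\varphi(Y_t)\,dA_t+\int_KZ(t,x)\,(\mu-\nu)(dt,dx),\qquad Y_T=\xi .
\]
By Theorem \ref{explicit}(a), it has a unique mild solution in $L^p_\beta$ if $\beta>\beta^*(1,0)=2p$.

\medskip\noindent\textbf{Hamilton--Jacobi--Bellman equations.} Let $E=C(\mathbb T^d)$, and let $H\in C(\R^d)$ with $H(0)=0$. The viscosity realization of $y\mapsto-H(\nabla y)$ is $m$-dissipative \cite{CL}. Let $U$ be a finite set of actions. For $u\in U$, let $l(\cdot,u)\in E$, and let $r(t,x,u)$ be predictable with values in $[0,C_r]$. Apply the Hamiltonian of \cite[Section 5]{C} at each point $\theta\in\mathbb T^d$:
\[
f(t,\zeta)(\theta)=\min_{u\in U}\Big\{l(\theta,u)+\int_K\zeta(x)(\theta)\,r(t,x,u)\,\phi_t(dx)\Big\}.
\]
This generator is Lipschitz, with $L=C_r$ and $L'=0$. If $\beta>\beta^*(C_r,0)$ and $\E\,e^{\beta A_T}<\infty$, the corresponding equation \eqref{bsde} has a unique mild solution in $L^p_\beta$.

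\medskip\noindent\textbf{Reaction-diffusion systems.} Let $E=L^2(\mathcal O;\R^m)$, with $\mathcal O\subset\R^d$ bounded and open. Let $B$ be the Dirichlet $r$-Laplacian, $r\ge2$. Then $-B$ is the subdifferential of a convex functional with compact sublevel sets, so (C) holds \cite[Chapter 2]{V}. Let $F:\R^m\times\R^m\to\R^m$ be continuous, with $|F(y,z)|\le L'|y|+L|z|$, and put
\[
f(t,y,\zeta)=\int_KF\big(y(\cdot),\zeta(x)(\cdot)\big)\,\phi_t(dx).
\]
This generator is continuous and satisfies $|f(t,y,\zeta)|\le L'|y|+L\|\zeta\|_t$. By Theorem \ref{explicit}(b), equation \eqref{bsde} has a mild solution in $L^p_\beta$ for $\beta>\beta^*(L,L')$, although $F$ need not be Lipschitz or monotone in either variable.

\end{document}
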